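# The cost of approximating classical multi-network correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a classical multi-network scenario, several agents may be required to use the same strategy. We fix a scenario whose strategies have at most $k\ge2$ inputs, and ask how long it takes to test causal compatibility to accuracy $\varepsilon$. The published analysis of postselected inflation gives time $\exp(O(\varepsilon^{-2k}))$. We lower this to $\exp(O(\varepsilon^{-k}\log^{2k}(1/\varepsilon)))$. We then show that the exponent $k$ is optimal in the worst case over scenarios, under an exponential-time hypothesis for $\mathsf{NTIME}(2^\ell)$. Two further results need no hypothesis. There is a fixed scenario, with at most two inputs per agent and three sources per network, for which the problem is $\mathsf{NEXP}$-complete when $\varepsilon$ is written in binary. Moreover, time polynomial in $1/\varepsilon$ is achievable in every scenario if and only if $\mathsf E=\mathsf{NE}$.

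## 1 Introduction

**Causal compatibility.** A classical network consists of independent random sources and of agents who compute outcomes from the sources they see. Gitton [1] introduced multi-network scenarios, in which one strategy can occupy several positions in several networks. They describe memoryless devices that are wired together in different ways. The causal compatibility problem asks whether a list of observed distributions can be explained by such devices. In an experiment, the wirings and outcome sets are fixed, while the accuracy $\varepsilon$ improves as data accumulate. We study the problem in this regime.

**Methods.** The main general tool is inflation [2], whose convergence was proved by Navascués and Wolfe [3]. Its computational cost is the main obstacle in practice [4]. The postselected inflation of [1] extends the convergence theorem to multi-network scenarios. With $n$ values per source, its error is $O(n^{-1/2})$. If each strategy has at most $k$ inputs, its linear program has $\exp(O(n^k))$ variables [1, Secs. 6.2 and 6.3]. Accuracy $\varepsilon$ is therefore guaranteed at cost $\exp(O(\varepsilon^{-2k}))$.

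For a single network with unrelated strategies, this dependence on $\varepsilon$ is far from optimal. The compatible set is then semialgebraic [5], so membership can be decided exactly, in time polynomial in the number of digits of the data. The underlying argument reduces each source separately to boundedly many values, which is not legitimate when strategies are reused. Approximate compression of the sources of a network is studied in [6].

The closest hardness results come from other subjects. Subgraph densities can be viewed as same-strategy correlations. Linear inequalities between them are undecidable when the graphs are part of the input [7], and finitely many densities can force intricate coordinate systems [8]. For lattice models, a fixed interaction can be hard when only the system size [9] or the precision [10] varies. We know of no earlier determination of the exponent of $1/\varepsilon$ for fixed causal scenarios.

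**Objectives.** The outlook of [1] suggests looking for more efficient outer approximations. We determine how much any such scheme can gain in the generality of [1].

- The exponent $2k$ can be lowered to $k$, up to logarithmic factors.
- For each $k\ge2$ and $\eta>0$, suitable fixed scenarios simulate nondeterministic computations of length $\varepsilon^{-(k-\eta)}$. Under an exponential-time hypothesis stated in Section 2, no exponent below $k$ works for all scenarios.
- Unconditionally, the problem is $\mathsf{NEXP}$-complete for one fixed scenario with $k=2$, when the data and the accuracy are written in binary.

The only deep result that we import is the existence of short probabilistically checkable proofs [11, 12]. We also borrow several techniques: routing a proof through a switching network [13, 14], testing sortedness along a search tree [15], hiding a colouring by permuting its colours [16], and Hoeffding's decomposition [17].

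**Outline.** Section 2 defines the problem and Section 3 explains the construction. Section 4 states the main theorems, and Section 5 derives their consequences for outer approximations. The longer proofs are in the appendices.

## 2 Causal compatibility

### 2.1 Network scenarios

A *scenario* specifies finitely many strategy names, each with a number of inputs and a finite outcome set, together with finitely many networks. Each network has independent sources, uniform on $[0,1]$. Each of its agents applies a named strategy to a specified tuple of distinct sources. The *arity* of the scenario is the largest number of inputs of a strategy.

A *model* assigns a measurable function to each strategy name. As in [1], strategies are deterministic, so local randomness counts as an input. A model produces a list $p=(p_c)_c$ containing one outcome distribution per network. We write $\mathcal L$ for the set of these lists, and put
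$$
\operatorname{dist}(p,p')=\max_c\|p_c-p'_c\|_1 .
$$
For a fixed scenario, this is within a constant factor of the metric in [1].

An *$N$-valued model* consists of one probability distribution on $N$ values, used by all sources, and a table for each strategy. Cutting $[0,1]$ into $N$ intervals turns it into a model. All the models that we construct are of this kind, so our results also hold under the Riemann integrability convention of [1].

We write $[m]=\{0,\dots,m-1\}$. Logarithms are in base two. Implied constants may depend on fixed objects, such as a scenario or a language, but never on the instance.

### 2.2 Approximate compatibility

**Definition 1 (Approximate compatibility).** Fix a scenario. An instance consists of a rational list $p$ and an accuracy $\varepsilon=2^{-b}$ with $b\ge1$, both $p$ and $\varepsilon$ being written in binary. An algorithm must accept if $p\in\mathcal L$ and reject if $\operatorname{dist}(p,\mathcal L)>\varepsilon$.

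Running times expressed in terms of $\varepsilon$ omit a factor polynomial in the input length. Any membership test for an outer approximation of $\mathcal L$ with error at most $\varepsilon$ solves this problem. Our lower bounds therefore apply to every outer approximation scheme.

The class $\mathsf{NTIME}(2^\ell)$ consists of the languages accepted in nondeterministic time $O(2^\ell)$ on words of length $\ell$. The classes $\mathsf E$ and $\mathsf{NE}$ correspond to deterministic and nondeterministic time $2^{O(\ell)}$, and $\mathsf{NEXP}$ to nondeterministic time $2^{\operatorname{poly}(\ell)}$.

Exhaustive search decides any language in $\mathsf{NTIME}(2^\ell)$ in time $\exp(O(2^\ell))$. One of our conclusions assumes that this is essentially optimal.

**Hypothesis ES.** For every $\gamma<1$, some language in $\mathsf{NTIME}(2^\ell)$ cannot be decided in deterministic time $\exp(O(2^{\gamma\ell}))$.

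This is an analogue of the exponential time hypothesis [18] for problems with short descriptions. We do not claim that it follows from that hypothesis.

## 3 Hard scenarios: motivation

Suppose that a device reports which of its two inputs has the lower rank. By wiring copies of it to three sources, we can check that its answers are consistent and measure the probability of a tie. If there are $n$ ranks and ties have probability $1/n$, then the ranks are uniformly distributed. Accuracy somewhat below $1/n$ should thus certify that each source carries one of $n$ equally likely *addresses*.

A strategy with $k$ inputs then behaves as a table with $n^k$ entries. Two agents who share $k-1$ sources read neighbouring entries with probability about $1/n$. This is just large enough to be observed, so we can impose matching rules between neighbours. The aim is to store a computation of length almost $n^k$ in the table. There are three obstacles.

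**A single error is invisible.** A false computation must be forced to violate a substantial fraction of the rules. We split each address into many digits of size $q\ll n$, so that the table becomes a grid of high dimension and small diameter. On this grid, we lay out a probabilistically checkable proof.

**The addresses are only approximate.** Errors of order $\sqrt\varepsilon$ in the comparison devices would overwhelm events of probability $1/n$. We prove a rigidity lemma whose error is linear in $\varepsilon$. All remaining losses are powers of $q$ whose exponents do not depend on the number of digits.

**The data must not depend on the solution.** An instance specifies complete outcome distributions, which must be computed without knowing the table. We encode tiles by graph colourings, and use an additional digit to permute the colours. Every valid table then gives the same distributions.

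## 4 The cost of approximation: formal aspects

### 4.1 Definition

**Definition 2 (Tile systems).** A *tile system* of dimension $d$ consists of:

- a nonempty finite set $\Sigma$ of tiles;
- for each direction $i\in\{1,\dots,d\}$, two maps $f_i,g_i$ from $\Sigma$ to binary strings of a fixed length;
- finitely many *pins*, each consisting of a direction $i$ and a map $\phi:\Sigma\to\{0,1\}$.

An *instance* specifies, in binary, a box $[m_1]\times\dots\times[m_d]$ with all $m_i\ge2$, and a threshold $\tau\in\{0,\dots,m_i\}$ for each pin of direction $i$.

A *configuration* is a map $T$ from the box to $\Sigma$. A cell $u$ is a *defect* if either of the following holds:

- some $u+e_i$ lies in the box and $f_i(T(u))\ne g_i(T(u+e_i))$;
- some pin has $\phi(T(u))\ne\mathbf 1[u_i<\tau]$.

A *tiling* is a configuration without defects.

### 4.2 Results

We begin with the upper bound, which is proved in Appendix A.

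**Theorem 3 (Compression).** *Fix a scenario of arity $k\ge2$. Every $p\in\mathcal L$ is within distance $\varepsilon/4$ of the list produced by an $N$-valued model, where*
$$
N=O\big(\varepsilon^{-1}\log^2(1/\varepsilon)\big)
$$
*and the source probabilities have $O(\log(1/\varepsilon))$ binary digits. Approximate compatibility can be decided in time*
$$
\exp\big(O(\varepsilon^{-k}\log^{2k}(1/\varepsilon))\big).
$$

The lower bound rests on two propositions, proved in Appendices B and C. The first turns computations into tilings. Its essential feature is that the exponents $5$ and $12$ do not depend on $h$.

**Proposition 4 (Robust tilings).** *Let $\mathsf A\in\mathsf{NTIME}(2^\ell)$ and $h\ge2$. There are a tile system of dimension $h+2$ and a polynomial-time map from words $w$ of length $\ell$ to instances on*
$$
[q]^h\times[q^5]^2,\qquad q=2^{\lceil \ell/(h-1)\rceil},
$$
*such that the following holds for all sufficiently large $\ell$. If $w\in\mathsf A$, a tiling exists. If $w\notin\mathsf A$, at least a fraction $q^{-12}$ of the cells of every configuration are defects.*

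The second turns tilings into network correlations.

**Proposition 5 (Embedding).** *Let $k\ge2$, and fix a tile system of dimension $kr$. There are a constant $K$ and a scenario of arity $k$, with at most $k+1$ sources per network and three outcomes per agent, with the following property.*

*From an instance on $B^k$, where $B=[m_1]\times\dots\times[m_r]$, one can compute a rational list $p$ in polynomial time. Writing $M=\max(6,m_1,\dots,m_r)$, we have:*

1. *If a tiling exists, then $p\in\mathcal L$.*
2. *If $\operatorname{dist}(p,\mathcal L)\le\varepsilon$ and $\varepsilon\ge e^{-M/2}$, then some configuration has defect fraction at most $K\sqrt{M^7|B|\varepsilon}$.*

Together, they give our main theorem.

**Theorem 6 (Hardness).** *Let $k\ge2$, $0<\eta<1$ and $\mathsf A\in\mathsf{NTIME}(2^\ell)$. There are a fixed scenario of arity $k$, with at most $k+1$ sources per network and three outcomes per agent, and a polynomial-time map $w\mapsto(p,\varepsilon)$ such that*
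$$
\varepsilon^{-(k-\eta)}=O(2^{|w|}).
$$
*For all sufficiently long words,*
$$
w\in\mathsf A\ \Longrightarrow\ p\in\mathcal L,
\qquad
w\notin\mathsf A\ \Longrightarrow\ \operatorname{dist}(p,\mathcal L)>\varepsilon .
$$

*Proof.* Choose $r$ such that $(r+70)(k-\eta)\le kr-1$, and apply Proposition 4 with $h=kr$. Add $2(k-1)$ directions of length $q^5$ that carry no constraints. Both conclusions of Proposition 4 persist, as one sees slice by slice. After reordering the directions, the box is $B^k$, where
$$
B=[q]^r\times[q^5]^2,\qquad |B|=q^{r+10},\qquad M=q^5 .
$$

Take $p$ from Proposition 5, and put $\varepsilon=q^{-r-70}$. Then $\varepsilon^{-(k-\eta)}\le q^{h-1}=O(2^{|w|})$, and $\varepsilon\ge e^{-M/2}$ for large $q$.

If $w\in\mathsf A$, then $p\in\mathcal L$. If $\operatorname{dist}(p,\mathcal L)\le\varepsilon$, some configuration has defect fraction at most
$$
K\sqrt{q^{35}\,q^{r+10}\,q^{-r-70}}=Kq^{-25/2}.
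$$
For large $q$, this is below $q^{-12}$, so $w\in\mathsf A$. ∎

### 4.3 Remarks about the assumptions

Reused strategies are necessary for Theorem 6, by the semialgebraicity result of [5].

Arity at least two is also necessary. If every strategy has one input, the list $p$ is a polynomial function of the joint distribution of all strategies evaluated on one source. The set $\mathcal L$ is then a polynomial image of a simplex, and is again semialgebraic.

## 5 Application: outer approximation schemes

By *certificates of incompatibility*, we mean a nondeterministic algorithm that has an accepting path when $\operatorname{dist}(p,\mathcal L)>\varepsilon$, and none when $p\in\mathcal L$. A dual solution of an inflation linear program, together with its verification, is an example.

**Corollary 7.**

1. *There is a fixed scenario of arity two, with at most three sources per network, for which approximate compatibility is $\mathsf{NEXP}$-complete as a promise problem.*
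2. *For every $k\ge2$ and $0<\kappa<k$, some scenario of arity $k$ admits no algorithm running in time $O(\varepsilon^{-\kappa})$, even nondeterministically.*
3. *Every scenario admits a deterministic algorithm running in time $\operatorname{poly}(1/\varepsilon)$ if and only if $\mathsf E=\mathsf{NE}$. Every scenario admits certificates of incompatibility checkable in time $\operatorname{poly}(1/\varepsilon)$ if and only if $\mathsf{NE}=\mathsf{coNE}$.*
4. *Assume Hypothesis ES. For every $k\ge2$ and $0<\kappa<k$, some scenario of arity $k$ admits no deterministic algorithm running in time $\exp(O(\varepsilon^{-\kappa}))$.*

*Proof.* Fix a scenario. Given $(p,2^{-b})$, round the entries of $p$ to $b+O(1)$ digits, changing the list by at most $\varepsilon/4$. Let $\mathsf B$ be the language of rounded instances that lie within $\varepsilon/2$ of a model of the size specified in Theorem 3.

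Rounded instances have length $\Theta(b)$. Such a model can be guessed and evaluated in time $\operatorname{poly}(1/\varepsilon)$, so $\mathsf B\in\mathsf{NE}$. By Theorem 3, membership in $\mathsf B$ solves approximate compatibility. This proves membership in $\mathsf{NEXP}$ and both "if" statements in part 3.

By padding, $\mathsf{NTIME}(2^\ell)$ contains a $\mathsf{NEXP}$-complete language. Theorem 6 with $k=2$ therefore gives part 1. Similarly, linear padding moves any language of $\mathsf{NE}$ into $\mathsf{NTIME}(2^\ell)$. Since the reduction has $1/\varepsilon=2^{O(\ell)}$, both "only if" statements in part 3 follow.

For parts 2 and 4, choose $\eta$ and a rational $\gamma$ such that $\kappa/(k-\eta)<\gamma<1$. By Theorem 6, algorithms as in part 2 for all scenarios of arity $k$ would give $\mathsf{NTIME}(2^\ell)\subseteq\mathsf{NTIME}(2^{\gamma\ell})$. This contradicts the nondeterministic time hierarchy theorem [19]. Algorithms as in part 4 would decide every language of $\mathsf{NTIME}(2^\ell)$ in time $\exp(O(2^{\gamma\ell}))$, contradicting Hypothesis ES. ∎

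Thus the exponent obtained from [1] can be halved, and under Hypothesis ES it cannot be lowered further in general. Part 3 explains why part 4 is conditional. An unconditional lower bound superpolynomial in $1/\varepsilon$ would prove $\mathsf E\ne\mathsf{NE}$, and hence $\mathsf P\ne\mathsf{NP}$.

## 6 Outlook

Reusing a strategy changes the role of accuracy. A fixed network with unrelated strategies has a finite algebraic description. With reuse, a fixed list of probabilities can encode arbitrarily long computations in its successive digits.

**Small scenarios?** Our scenarios have few sources per network, but many strategies. We prove no lower bound for the Correlated Sleeper or for the one-strategy triangle of [1]. It would be useful to read the best exponent of a particular scenario from its wiring.

**One scenario for each arity?** The scenario of Theorem 6 depends on $\eta$. We leave open whether a single scenario of arity $k$ simulates computations of length $\varepsilon^{-k+o(1)}$.

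## A Compression: proof

We draw many small samples, and combine a bounded number of them so that their first-order errors almost cancel.

*Proof of Theorem 3.* Add unused sources so that every network has $S$ sources. Take a model for $p$. After modification on null sets, its strategies are Borel functions. They define a map $\Phi:[0,1]^S\to\{0,1\}^D$ that lists the indicator of every outcome of every network. If $\lambda$ denotes Lebesgue measure, then $p=\int\Phi\,d\lambda^{\otimes S}$.

Draw $n^2$ independent uniform points $x_{j,i}$, with $j,i\in[n]$. Define the signed measures
$$
\Delta_j=\frac1n\sum_{i\in[n]}(\delta_{x_{j,i}}-\lambda).
$$
For nonempty $J\subseteq\{1,\dots,S\}$ and $\mathbf j\in[n]^J$, let $X_{J,\mathbf j}\in\mathbb R^D$ be the integral of $\Phi$ against $\Delta_{j_s}$ in each coordinate $s\in J$, and against $\lambda$ in the other coordinates. Put $Z_j=\sum_sX_{\{s\},j}$.

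**Claim.** For large $n$, the points can be chosen so that
$$
\Big\|\frac1n\sum_jZ_j\Big\|_\infty=O(1/n),
\qquad
\max_{|J|\ge2,\ \mathbf j}\|X_{J,\mathbf j}\|_\infty=O\Big(\frac{\log^2n}{n}\Big).
\tag{1}
$$

> The first vector is an average of $n^2$ independent centred vectors whose entries are bounded by $S$. By Chebyshev's inequality, its bound holds with probability at least $3/4$.
>
> Let $X$ be one entry of $X_{J,\mathbf j}$, let $u=|J|\ge2$, and put $t=2\lceil\log n\rceil$. Expanding $X^t$ gives $n^{-ut}$ times a sum of terms, each bounded by $2^{ut}$. Each term assigns a sample point to each of $ut$ slots.
>
> If some sample point occupies exactly one slot, integrating over that point shows that the term has mean zero. In every other term, the slots are partitioned into at most $ut/2$ groups sharing a point. There are at most $(ut)^{ut}n^{ut/2}$ such terms. For large $n$, it follows that
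> $$
> (\mathbb E X^t)^{1/t}\le(2ut/\sqrt n)^u\le4S^2t^2/n .
> $$
> By Markov's inequality, $|X|$ exceeds $2^S$ times this bound with probability at most $2^{-St}\le n^{-2S}$. There are at most $D(n+1)^S$ entries to consider, so a union bound proves the claim.

By Carathéodory's theorem, there are convex weights $c_j$, at most $D+1$ of them nonzero, such that $\sum_jc_jZ_j=n^{-1}\sum_jZ_j$. The measure
$$
\nu=\lambda+\sum_jc_j\Delta_j=\sum_{j,i}\frac{c_j}{n}\,\delta_{x_{j,i}}
$$
is a probability measure with at most $N=(D+1)n$ atoms. Expanding its tensor power gives
$$
\int\Phi\,d\nu^{\otimes S}-p
=\sum_jc_jZ_j+\sum_{|J|\ge2}\ \sum_{\mathbf j}\Big(\prod_{s\in J}c_{j_s}\Big)X_{J,\mathbf j}.
$$
By (1), this is $O(\log^2n/n)$, with a constant independent of the model.

Restricting the strategies to the atoms of $\nu$ gives an $N$-valued model. A suitable $n=O(\varepsilon^{-1}\log^2(1/\varepsilon))$ makes its error at most $\varepsilon/8$. Rounding $\nu$ to a probability vector with $O(\log(1/\varepsilon))$ digits per entry adds at most $\varepsilon/8$.

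These models have descriptions of $O(N^k)$ bits and can be evaluated in time $\operatorname{poly}(N)$. The algorithm enumerates them, and accepts if one of them is within $\varepsilon/2$ of $p$. ∎

## B Robust tilings: proofs

Fix $\mathsf A$ and $h$ as in Proposition 4, and assume that $\ell$ is sufficiently large. We use the following published result.

**Short PCP theorem [11, 12].** *For $\mathsf A\in\mathsf{NTIME}(2^\ell)$, there is a verifier running in time $\operatorname{poly}(\ell)$ with the following properties. Given $w$ of length $\ell$, it draws a seed uniformly from $[Z]$, where $Z\le2^\ell\operatorname{poly}(\ell)$. It computes $t=\operatorname{poly}(\ell)$ positions in a proof string $\pi$, reads those bits, and accepts or rejects. If $w\in\mathsf A$, some proof is accepted for every seed. If $w\notin\mathsf A$, every proof is rejected for at least half of the seeds.*

### B.1 Routing

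A *line* of $[q]^h$ consists of the $q$ points obtained by varying one coordinate. The following is the classical rearrangement argument for switching networks [14].

**Lemma 8.** *Place $t$ tokens at every point of $[q]^h$. Any rearrangement that again leaves $t$ tokens at every point can be performed in $2h-1$ stages, with directions $1,2,\dots,h,\dots,2,1$. Each stage moves tokens only within lines of its direction, and leaves $t$ tokens at every point.*

*Proof.* The case $h=1$ is immediate. Otherwise, form a bipartite multigraph with one edge per token, joining its initial line of direction $1$ to its final line of direction $1$. This graph is $qt$-regular, so by König's theorem it splits into $q$ spanning subgraphs that are $t$-regular.

In the first stage, move the tokens of subgraph $c\in[q]$ to the hyperplane $v_1=c$. Within each hyperplane, route them to their final lines by induction. The last stage moves them to their final points. ∎

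### B.2 Labelling the lines

**Lemma 9.** *There is a test which receives $w$, a point $v\in[q]^h$, and binary labels of the $h$ lines through $v$, and has the following properties.*

1. *If $w\in\mathsf A$, there are labels of length $q\operatorname{poly}(\ell)$ for which every point passes. On these labels, the test takes time $q^2\operatorname{poly}(\ell)$ on a multitape Turing machine.*
2. *If $w\notin\mathsf A$, every labelling makes at least a fraction $1/\operatorname{poly}(\ell)$ of the points fail.*

*Proof.* Put $N=q^h$, so that $N\ge q2^\ell\ge Z$. Assign to $v$ the seed $z(v)$ obtained by reading $v$ in base $q$ and reducing modulo $Z$. Every seed occurs at least $N/(2Z)$ times. If $w\notin\mathsf A$, every proof is therefore rejected at $N/4$ points or more.

A *token* is a pair consisting of a proof position and a bit. Write $\xi\preceq\xi'$ if $\xi$ has a smaller position than $\xi'$, or if $\xi=\xi'$. This is a partial order. Any family of pairwise comparable tokens is consistent with a single proof string.

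The label of a line of direction $i$ contains:

- for each stage of direction $i$ in Lemma 8, two $q\times t$ arrays of tokens, describing the line before and after that stage;
- for each $j\le i$, a list $(\sigma^j_0,\dots,\sigma^j_q)$ of tokens, called the $j$-th separators.

The point $v$ rejects malformed labels, and otherwise checks the following conditions.

- **Routing.** For each stage, the two arrays on its line through $v$ contain the same multiset of tokens. The row of $v$ after each stage equals its row before the next one. These rows define lists $X_0(v),\dots,X_{2h-1}(v)$.
- **Acceptance.** The list $X_0(v)$ contains the positions queried with seed $z(v)$, together with bits that the verifier accepts.
- **Order.** The list $X_{2h-1}(v)$ is nondecreasing. For each $j$, the lines through $v$ of directions $j,\dots,h$ carry the same nondecreasing list of $j$-th separators. Every token $\xi$ in $X_{2h-1}(v)$ satisfies $\sigma^j_{v_j}\preceq\xi\preceq\sigma^j_{v_j+1}$.

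On labels of length $q\operatorname{poly}(\ell)$, these checks take time $q^2\operatorname{poly}(\ell)$.

Suppose that $w\in\mathsf A$. Fill the initial lists from a proof that is always accepted. Use Lemma 8 to sort all tokens along the lexicographic order of the points. For each prefix $(v_1,\dots,v_{j-1})$ and each $c\in[q]$, let $\sigma^j_c$ be the first token held by a point with that prefix and with $v_j=c$. Let $\sigma^j_q$ be the last token held by a point with that prefix. Every point then passes.

Conversely, consider any labelling, and let $\beta$ be the fraction of failing points.

**Claim.** There is a set of at least $(1-h(h+1)\beta)N$ passing points whose final tokens are pairwise comparable.

> Fix $j$. Choose a uniform prefix of length $j-1$, and complete it independently to two points $v,v'$. Move from $v$ to $v'$ by changing the remaining coordinates one at a time. This visits at most $h+1$ points, each uniformly distributed. If all of them pass, then $v$ and $v'$ have the same $j$-th separators.
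>
> Fixing the best $v'$ for each prefix gives a reference list for that prefix. All but $(h+1)\beta N$ points pass and carry their reference list. Call a point *good* if this holds for every $j$.
>
> Let two good points $v,v'$ first differ in coordinate $j$, with $v_j<v'_j$. They have the same $j$-th separators. Any final tokens $\xi$ of $v$ and $\xi'$ of $v'$ thus satisfy
> $$
> \xi\preceq\sigma^j_{v_j+1}\preceq\sigma^j_{v'_j}\preceq\xi'.
> $$
> Final tokens at the same good point are comparable by the order check.

Choose a proof $\pi$ consistent with the final tokens of the good points, and call a token *wrong* if it disagrees with $\pi$. Let $\mathcal X_s$ be the multiset union of $X_s(v)$ over the passing points. By the claim, $\mathcal X_{2h-1}$ contains at most $h(h+1)\beta Nt$ wrong tokens.

Consider the lines of stage $s$ that contain a passing point. Their arrays before and after the stage give the same multiset, of size at most $Nt$. This multiset contains both $\mathcal X_{s-1}$ and $\mathcal X_s$, each of which has size $(1-\beta)Nt$. Hence $\mathcal X_{s-1}$ has at most $\beta Nt$ more wrong tokens than $\mathcal X_s$.

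It follows that $\mathcal X_0$ has at most $(h^2+3h-1)\beta Nt$ wrong tokens. The verifier accepts $\pi$ at every passing point that has no wrong initial token. It therefore rejects at no more than $(h^2+3h)\beta Nt$ points. If $w\notin\mathsf A$, we conclude that
$$
\beta\ge\frac1{4(h^2+3h)t}.
$$
This proves part 2. ∎

### B.3 Conclusion

*Proof of Proposition 4.* Over each $v\in[q]^h$ lies a square $[q^5]^2$. We use it for the space-time diagram of a fixed one-tape Turing machine, in the standard tile encoding [20]. Matching in the time direction transmits tape symbols and states. Matching in the tape direction transmits head movements.

Pins mark the four sides of the square. Tiles on the two lateral sides allow no head to enter or leave. Every tile carries an *input symbol*, and the initial row uses these symbols as its tape contents, with the head in its initial state at the left end. The last row permits only the accepting state, in which the machine idles. A square without defects thus describes an accepting run.

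An input symbol consists of the following bits, each of which forms a track of the tape.

- There are $h+1$ data bits, pinned in the tape direction. Their thresholds are $q$ and the $h$ base-$q$ digits of the integer with binary expansion $1w$. This integer is below $2^{\ell+1}\le q^h$.
- For each $i\le h$, there is a bit $\mathrm{first}_i$, pinned in direction $i$ with threshold $1$.
- For each $i\le h$, there are bits $\mathrm{in}_i$ and $\mathrm{out}_i$. We set $f_i=\mathrm{out}_i$ and $g_i=\mathrm{in}_i$.

The machine first recovers $q$ and $w$ from the data tracks. For each $i$, it reads a self-delimiting code for a pair $(v'_i,Y_i)$ from the beginning of track $\mathrm{in}_i$. It checks that $v'_i=0$ if $\mathrm{first}_i=1$, and that track $\mathrm{out}_i$ begins with the code for $(v'_i+1,Y_i)$. Finally, it runs the test of Lemma 9 at $v'$ with labels $Y_1,\dots,Y_h$. The tile system does not depend on $w$.

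If $w\in\mathsf A$, write the true coordinates and the labels of Lemma 9 on the tracks, keeping the input symbols constant in time. The quadratic simulation of a multitape machine takes $q^4\operatorname{poly}(\ell)<q^5-1$ steps. A tiling therefore exists.

Conversely, suppose that a configuration has defect fraction below $q^{-12}$. It then has fewer than $q^{h-2}$ defects. Call a line of $[q]^h$ *clean* if no defect lies over it. Along a clean line of direction $i$, induction from the first point shows that every machine reads its true coordinate $v_i$ and the same string $Y_i$. Label the line by that string, and label the other lines arbitrarily.

A point whose $h$ lines are all clean passes the test. Each defect spoils at most $h$ lines, and hence at most $hq$ points. The fraction of failing points is thus at most $h/q$, which is exponentially small in $\ell$. Lemma 9 gives $w\in\mathsf A$. ∎

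## C Embedding: proofs

### C.1 Rigidity of rankings

For measurable $R:[0,1]^2\to\{0,1\}$, the *triple distribution* is the joint law of the six values of $R$ on the ordered pairs among three independent uniform points. An *ideal $m$-ranking* is $R(x,y)=\mathbf 1[a(x)<a(y)]$, where $a$ is uniform on $[m]$.

**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. Let $2\le m\le M$ be integers, and let $e^{-M/2}\le\varepsilon\le c_0M^{-8}$. Suppose that the triple distribution of $R$ is within $2\varepsilon$, in the $1$-norm, of that of an ideal $m$-ranking.*

*Then there is a measurable map $a:[0,1]\to[m]$, taking each value with probability at least $1/(2M)$, such that*
$$
\Pr\big[R(x,y)\ne\mathbf 1[a(x)<a(y)]\big]=O(M^6\varepsilon).
$$

*Proof.* Call $x,y$ *tied* if $R(x,y)=R(y,x)=0$. Call a triple *bad* if its six values do not come from an assignment of ranks. A random triple is bad with probability at most $2\varepsilon$. A finite family of at least three points without a bad triple can be ranked consistently, because the axioms of a strict weak order involve at most three points.

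Let $s(x)$ be the probability that a random point is tied with $x$. Both $\mathbb Es$ and $\mathbb Es^2$ are probabilities of events in the triple distribution, with ideal values $1/m$ and $1/m^2$. Therefore
$$
\mathbb E(s-1/m)^2=O(\varepsilon).
$$
Call $x$ *typical* if $|s(x)-1/m|\le1/(8M^2)$. The atypical points have measure $O(M^4\varepsilon)$.

Draw $M^2$ independent uniform *pivots*. Call a pair $(x,y)$ *irregular* if the pivots together with $x,y$ contain a bad triple, or if one of $x,y$ is tied with no pivot. A typical point is tied with no pivot with probability at most
$$
(1-1/(2M))^{M^2}\le e^{-M/2}\le\varepsilon .
$$
There are $O(M^6)$ triples to consider, so the expected measure of the irregular pairs is $O(M^6\varepsilon)$. The probability that some pivot is atypical is also $O(M^6\varepsilon)$.

For small $c_0$, we can therefore fix typical pivots for which the irregular pairs have measure
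$$
\zeta=O(M^6\varepsilon),\qquad \zeta\le1/(8M^2).
$$
In particular, the pivots contain no bad triple. They form $m'$ ordered classes of ties, which we number by $[m']$.

Let $a(x)$ be the class of the first pivot tied with $x$, or $0$ if there is none. On every regular pair, $R(x,y)=\mathbf 1[a(x)<a(y)]$.

Outside a set of measure at most $\zeta$, the condition $a(x)=c$ is equivalent to being tied with a chosen pivot of class $c$. Since that pivot is typical,
$$
\big|\Pr[a=c]-1/m\big|\le1/(4M^2)\le1/(4m^2).
$$
These $m'$ probabilities sum to one, which forces $m'=m$. Each of them is at least $1/(2M)$. ∎

### C.2 The scenario

We now prove Proposition 5. Index the directions of $B^k$ by pairs $(s,i)$, where $1\le s\le k$ and $1\le i\le r$.

Encode each tile by a binary string containing its name, all its values $f_{s,i}$ and $g_{s,i}$, and all its pin values. The standard reduction from satisfiability to three-colouring [21] gives a fixed graph $H$ with a triangle $\mathsf0,\mathsf1,\mathsf2$ and a distinguished vertex for each bit of the string. It has two properties:

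- In every proper colouring, each bit vertex has the colour of $\mathsf0$ or of $\mathsf1$, and the resulting string encodes a tile.
- Every tile arises from a proper colouring in which $\mathsf0,\mathsf1,\mathsf2$ have colours $0,1,2$.

The *links* of direction $(s,i)$ are the pairs $(\mathsf0,\mathsf0)$ and $(\mathsf1,\mathsf1)$, together with the pairs of vertices representing corresponding bits of $f_{s,i}$ and $g_{s,i}$. If two neighbouring cells carry proper colourings that agree across all these links, their tiles match.

The scenario has the following strategies:

- $R_0,\dots,R_r$ and $G_1,\dots,G_r$, each with two inputs and two outcomes;
- a strategy $W$ for each pin, with one input and two outcomes;
- a strategy $C_\alpha$ for each vertex $\alpha$ of $H$, with $k$ inputs and three outcomes.

Write $\mathbf x=(x_1,\dots,x_k)$, and let $\mathbf x^{s\to y}$ be this tuple with $x_s$ replaced by a further source $y$. There are four kinds of network.

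| Network | One for each | Agents |
|---|---|---|
| N1 | scenario | On three sources: every $R_i$ and $G_i$ on every ordered pair, and every $W$ on every source |
| N2 | edge $\alpha\beta$ of $H$ | $C_\alpha(\mathbf x),\ C_\beta(\mathbf x)$ |
| N3 | pin of direction $(s,i)$, with bit vertex $\alpha$ | $W(x_s),\ C_\alpha(\mathbf x),\ C_{\mathsf1}(\mathbf x)$ |
| N4 | link $(\alpha,\beta)$ of direction $(s,i)$ | $G_i(x_s,y),\ C_\alpha(\mathbf x),\ C_\beta(\mathbf x^{s\to y})$ |

Given an instance, put $m_0=6$, $\bar B=[6]\times B$ and $n=|\bar B|$. Cut $[0,1]$ into $n$ equal intervals, defining an address $a(x)=(a_0(x),\dots,a_r(x))\in\bar B$. The *ideal* strategies are
$$
R_i(x,y)=\mathbf 1[a_i(x)<a_i(y)],\qquad
G_i(x,y)=\mathbf 1[a(y)=a(x)+e_i],
$$
and $W(x)=\mathbf 1[a_i(x)<\tau]$ for a pin of direction $(s,i)$ and threshold $\tau$. The ideal probability of $G_i=1$ is
$$
\gamma_i=\frac{m_i-1}{m_in}.
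$$

The target list $p$ is defined as follows.

- In N1, use the distribution of the ideal strategies.
- In N2, use the uniform distribution on pairs of unequal colours.
- In N3, let $W=1$ have probability $\tau/m_i$. The colours are uniform on equal pairs when $W=1$, and uniform on unequal pairs otherwise.
- In N4, set
$$
p(1,c,c')=\frac{\gamma_i}{3}\,\delta_{cc'},\qquad
p(0,c,c')=\frac19-\frac{\gamma_i}{3}\,\delta_{cc'}.
\tag{2}
$$

This list is computable in polynomial time. Only N1 requires comment. Its address digits are independent. For each digit, we need only the order of three values relative to one another and to boundedly many thresholds, and which of the values are consecutive. The number of triples with a given pattern is a bounded sum of products of binomial coefficients of degree at most three.

### C.3 From a tiling to a model

*Proof of Proposition 5, part 1.* Given a tiling, choose at each cell $\mathbf u\in B^k$ a proper colouring $\alpha\mapsto c_\alpha(\mathbf u)$ that represents its tile, with $\mathsf0,\mathsf1,\mathsf2$ coloured $0,1,2$. These colourings agree across all links.

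Identify $[6]$ with the permutations of the three colours, and write $a(x)=(\sigma(x),u(x))$. Use the ideal $R_i$, $G_i$ and $W$, and set
$$
C_\alpha(\mathbf x)=\sigma(x_1)\cdots\sigma(x_k)\Big(c_\alpha\big(u(x_1),\dots,u(x_k)\big)\Big).
$$

The distribution in N1 is correct by definition. The product of permutations is uniform and independent of the cell, which gives the required distributions in N2 and N3.

In N4, the two products contain the independent uniform factors $\sigma(x_s)$ and $\sigma(y)$. The two colours are therefore independent and uniform. Conditioned on $G_i=1$, these two factors coincide and the cells are neighbours. The colours are then equal and uniform. These two facts give (2). ∎

### C.4 From an approximate model to a configuration

*Proof of Proposition 5, part 2.* Take a model within distance $2\varepsilon$ of $p$, and put
$$
\theta=\sqrt{M^7n\varepsilon}.
$$
Since $n=6|B|$, it suffices to find a configuration with defect fraction $O(\theta)$. We may assume that $\theta$ is below a small constant, as otherwise there is nothing to prove.

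Since $n\ge M$, we have $M^8\varepsilon\le\theta^2$. The network N1 therefore allows us to apply Lemma 10 to each $R_i$. From now on, $a=(a_0,\dots,a_r):[0,1]\to\bar B$ denotes the resulting map, and $\mu_u=\Pr[a=u]$. Sums involving $u+e_i$ are restricted to $u+e_i\in\bar B$.

**Claim.** The addresses satisfy
$$
\sum_u|\mu_u-n^{-1}|=O(\theta),
\qquad
\sum_u|\mu_u\mu_{u+e_i}-n^{-2}|=O(\theta/n).
\tag{3}
$$

> In N1, the event that two sources are tied for every $R_i$ has target probability $1/n$. Lemma 10 gives
> $$
> \sum_u\mu_u^2\le n^{-1}+O(M^6\varepsilon).
> $$
> Hence $\|\mu-n^{-1}\|_2=O(\theta/\sqrt n)$ and $\|\mu\|_2=O(1/\sqrt n)$. Both estimates follow from Cauchy–Schwarz, using for the second one that
> $$
> |\mu_u\mu_v-n^{-2}|\le|\mu_u-n^{-1}|\,\mu_v+n^{-1}|\mu_v-n^{-1}|.
> $$

**Claim.** For $1\le i\le r$,
$$
\Pr\big[G_i(x,y)\ne\mathbf 1[a(y)=a(x)+e_i]\big]=O(\theta/n).
\tag{4}
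$$

> In N1, consider the event that $G_i(x,y)=1$ and at least one of the following holds:
>
> - $x,y$ are not tied for some $R_j$ with $j\ne i$;
> - $R_i(x,y)=0$;
> - $R_i(x,z)=R_i(z,y)=1$.
>
> Its target probability is zero. After each $R_j$ is replaced by the comparison of the digits $a_j$, its probability is $O(M^6\varepsilon)$.
>
> If $a(y)\ne a(x)+e_i$, one of the three resulting conditions holds for a set of $z$ of measure at least $1/(2M)$. Thus the pairs with $G_i=1$ and $a(y)\ne a(x)+e_i$ have measure $O(M^7\varepsilon)=O(\theta^2/n)$.
>
> The set $\{G_i=1\}$ has measure $\gamma_i+O(\varepsilon)$. By (3), the set $\{a(y)=a(x)+e_i\}$ has measure $\gamma_i+O(\theta/n)$. This bounds the other half of their symmetric difference.

**Claim.** For a pin of direction $(s,i)$ and threshold $\tau$,
$$
\Pr\big[W(x)\ne\mathbf 1[a_i(x)<\tau]\big]=O(\theta).
\tag{5}
$$

> Put $U=\{a_i<\tau\}$ and $V=\{W=1\}$. Both sets have measure $\tau/m_i+O(\theta)$, so the measures of $U\setminus V$ and $V\setminus U$ differ by $O(\theta)$.
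>
> In N1, the event $W(x)=0$, $W(y)=1$, $R_i(x,y)=1$ has target probability zero. If $x\in U\setminus V$ and $y\in V\setminus U$, then $a_i(x)<a_i(y)$. The product of the two measures is therefore $O(M^6\varepsilon)=O(\theta^2)$. Hence both are $O(\theta)$.

It remains to extract a table. For each $s\in\{1,\dots,k\}$ and $u\in\bar B$, independently choose a uniform representative $x_{s,u}\in a^{-1}(u)$. If this set is null, choose any point of $[0,1]$. At the cell $\mathbf u=(u^1,\dots,u^k)\in\bar B^k$, give the vertex $\alpha$ of $H$ the colour
$$
C_\alpha(x_{1,u^1},\dots,x_{k,u^k}).
$$

Fix a link of direction $(s,i)$. Let $P(\mathbf u)$ be the probability that it joins unequal colours at $\mathbf u$ and at its successor in that direction. In N4, the event that $G_i=1$ and the colours differ has target probability zero. Together with (4), this gives
$$
\sum_{\mathbf u}\mu_{u^1}\cdots\mu_{u^k}\,\mu_{u^s+e_i}\,P(\mathbf u)=O(\theta/n).
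$$
By (3), replacing every weight in this sum by $n^{-k-1}$ changes the sum by $O(\theta/n)$. Consequently,
$$
n^{-k}\sum_{\mathbf u}P(\mathbf u)=O(\theta).
$$

For N2 and N3, the weights are $\mu_{u^1}\cdots\mu_{u^k}$, which are within $O(\theta)$ of uniform in the $1$-norm. The network N2 shows that the expected fraction of improperly coloured cells is $O(\theta)$. The network N3, together with (5), gives the same bound for cells with an incorrect pin bit.

There are boundedly many links, edges and pins. We can therefore fix representatives for which all these failures together affect a fraction $O(\theta)$ of the cells. Decode a tile from each proper colouring, and put arbitrary tiles in the remaining cells.

A cell can be a defect only if one of its links or pins fails, or if it or one of its at most $kr$ successors is improperly coloured. The defect fraction is thus $O(\theta)$. Finally, fixing the $k$ digits in $[6]$ partitions $\bar B^k$ into $6^k$ copies of $B^k$, with no constraints between different copies. At least one copy has defect fraction $O(\theta)$. ∎
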